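# How Long Is "Eventually"? Memory and Delay in Saturated Path-Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Saturated Path-Constrained MDP (SPC MDP) asks for high discounted reward while certain objectives are eventually met with probability 1. When no optimal policy exists, near-optimal ones must postpone these objectives. We determine for how long. In every finite, satisfiable SPC MDP without an optimal policy, the least expected delay of an $\epsilon$-optimal randomized controller with $k$ memory states is $\Theta(\epsilon^{-\alpha_k})$, where $1/\alpha_k=\kappa k-O(1)$. The constant $\kappa$ is a max-min sum of fractional packing numbers of end components formed by optimal actions. Our bounds are uniform in $k$. If optimal actions are unique, then $\alpha_k=1/k$ for all $k\ge2$, although $\alpha_1$ can be any positive integer. Once the constraints are compiled into the states, $\kappa$ is computable in polynomial time if optimal actions are deterministic. In general it is NP-hard to approximate within any constant factor, and so is the least memory that meets given loss and delay bounds.

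## Introduction

Planning problems often combine an ongoing, rewarding activity with duties that have no deadline. A drone patrols a forest but must at some point inspect an old fire site; a cluster serves its users but must at some point install an update. Sprauel, Teichteil-Königsbuch, and Kolobov (2014) introduced SPC MDPs for such problems. They observed that an optimal policy may not exist, since discounting makes a costly duty cheaper the later it is done. Their algorithm, SPC VI, returns an $\epsilon$-optimal *$\omega$-policy*, which departs from a preferred action with a small probability $\omega$ and so meets every objective almost surely.

This guarantee leaves open *when* the objectives are met. Consider a corridor of ten states with the objective at its far end. Each step forward costs 1, and returning to the entrance is free. With $\gamma=0.9$ and $\epsilon=0.1$, SPC VI sets $\omega=0.001$, and its policy needs at least $10^{30}$ steps on average. Another stationary $\epsilon$-optimal policy needs 1009. On a slightly altered corridor, however, all stationary policies are slow as $\epsilon\to0$, and only memory helps.

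We therefore ask how much delay $\epsilon$-optimality forces on a controller of a given size. A controller with $k$ memory states can wait through $k$ successive random stages, which suggests a delay of order $\epsilon^{-1/k}$. This is not the general answer, because a controller can also record the passage of time in the state of the system it controls. We measure how much can be recorded there. Our contributions are as follows:

- We define the *clock capacity* $\kappa$ of an SPC MDP. If no optimal policy exists, the least loss achievable with $k$ memory states and expected delay $D$ is $(\Theta(k/D))^{\kappa k-O(1)}$, once $k$ and $D/k$ exceed instance-dependent constants. The lower bound covers all randomized controllers, and the upper bound is an explicit construction.
- We show that $\kappa$ is efficiently computable from the compiled MDP when optimal actions are deterministic. In general, neither $\kappa$ nor the least sufficient memory can be approximated within a constant factor in polynomial time unless P = NP.
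- We analyze stationary policies separately. With unique optimal actions, one shortest-path computation achieves the best stationary order of delay. With ties, that order is NP-hard to compute.

## Background

**SPC MDPs.** We work with finite MDPs $\langle\mathcal S,\mathcal A,\mathcal R,\mathcal T,s_0,\gamma\rangle$ with $0<\gamma<1$. An SPC MDP adds "until" constraints, each required to hold with probability 0 or with probability 1. A policy that obeys them is *valid*, and we assume that one exists.

Following Sprauel, Teichteil-Königsbuch, and Kolobov (2014), we record the status of each constraint in the state. We keep only the states from which all constraints can still be obeyed, and the actions all of whose successors are kept. Let $G$ be the set of states where all probability-1 constraints have been fulfilled, and let $\tau$ be its hitting time. In this *normal form*, $G$ is absorbing and reachable from every state, and a policy is valid exactly when $\tau<\infty$ almost surely.

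All our statements concern the normal form, with $s_0\notin G$. We write $n=|\mathcal S\setminus G|$ and let $p$ be the least positive transition probability. Constants in asymptotic notation may depend on the instance.

**Loss.** Let $V^*$ be the optimal discounted value function of the normal form when $G$ need not be reached. The values of valid policies have supremum $V^*(s_0)$. Thus a valid policy $\pi$ is $\epsilon$-optimal when its *loss* $V^*(s_0)-V^\pi(s_0)$ is at most $\epsilon$. The *gap* of an action is

$$\Delta(s,a)=V^*(s)-\mathcal R(s,a)-\gamma\sum_{s'}\mathcal T(s,a,s')V^*(s')\ge0.$$

We call the optimal actions, those with gap 0, *free*, and the others *costly*. By telescoping, the loss equals $\mathbb E\sum_t\gamma^t\Delta(s_t,a_t)$.

Let $\sigma\le\infty$ be the time of the first costly action. Let $\delta$ be the least positive gap and let $H=\max\Delta/(1-\gamma)$, with $\delta=H=1$ if all actions are free. Then

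$$\delta\,\mathbb E\gamma^\sigma\le\text{loss}\le H\,\mathbb E\gamma^\sigma.\tag{1}$$

Every policy we construct uses only free actions inside $G$.

## Delay in SPC MDPs

The *delay* of a policy is $\mathbb E\tau$. A policy with finite delay is valid.

**Definition 1 (Controllers).** *A $k$-state controller maintains a memory label $m\in\{1,\dots,k\}$, drawn initially from a fixed distribution. It draws its action $a$ from a distribution depending on $(s,m)$. After seeing the successor $s'$, it draws its next label from a distribution depending on $(s,m,a,s')$.*

Size counts labels only, and the probabilities may be arbitrary. The 1-state controllers are the stationary randomized policies of the normal form, which include the $\omega$-policies.

**Definition 2 (Trade-off Functions).** *$D_k(\epsilon)$ is the infimum of the delays of $k$-state controllers with loss at most $\epsilon$, and $D_\infty(\epsilon)$ is the same infimum over all policies. $K(\epsilon,D)$ is the least $k$ for which some $k$-state controller has loss at most $\epsilon$ and delay at most $D$.*

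**Related work.** Besides the original SPC MDP paper, the closest work is that of Savas et al. (2021) on discounted cost under a reachability constraint. They characterize when an optimal policy exists, construct near-optimal stationary policies, and prove that the best deterministic stationary policy is NP-hard to find. Chatterjee and Ibsen-Jensen (2012) bound the memory of counter-based strategies for finite-horizon objectives. We know of no earlier determination of $D_k(\epsilon)$ or $K(\epsilon,D)$.

Timers built from serial random stages are classical. Aldous and Shepp (1987) proved that the Erlang timer has the least relative variance among continuous-time chains of its size. Hellman and Cover (1970) used rare random transitions to exploit finite memory, and Leighton and Rivest (1986) used spanning-tree formulas for finite-memory lower bounds. Norris, Peres, and Zhai (2014) bound hitting-time probabilities by loop erasure, an idea that also underlies our Lemma 3.

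Those bounds are stated in terms of the number of states of a chain. Our controlled chain has $nk$ states outside $G$, but the MDP limits how they can be connected. The new point is that only about $\kappa k$ timer stages fit.

We also use end components (de Alfaro 1997) and the extension of Dijkstra's algorithm to max-min path problems (Khachiyan et al. 2008). For deterministic actions, our packing problem is fractional cycle packing (Seymour 1995). The corridor is a version of the reset chain from the exploration literature (Koenig and Simmons 1993).

## Example Scenario

A drone moves among three waypoints at no cost. From any of them it can pay 1 to complete its mandatory objective. It has one bit of memory.

Suppose it can only circle in one direction. It then uses the bit for two waiting stages, each ending with a small probability $\eta$ per step. The delay is of order $1/\eta$ and the loss of order $\eta^2$, so the delay is of order $\epsilon^{-1/2}$.

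Now let it fly in both directions, still without hovering. It can shuttle between waypoints 1 and 2, later between 2 and 3, and finally between 3 and 1. Each waypoint lies on only two of these routes, so position and bit together identify the route. There are now three stages, and the delay is of order $\epsilon^{-1/3}$. If the drone can also hover, it obtains six stages and order $\epsilon^{-1/6}$.

Theorem 2 shows that all three orders are optimal. The numbers of stages per memory state, $1$, $3/2$, and $3$, are the clock capacities of these instances.

## Clock Capacity

A waiting stage needs a region in which the system can remain indefinitely at no loss.

**Definition 3 (Components and Packings).** *A free end component, or simply a component, is a nonempty set $C\subseteq\mathcal S\setminus G$ such that every state of $C$ has a free action with all successors in $C$, and these actions make $C$ strongly connected. To wander in $C$ is to choose uniformly among these actions. For $U\subseteq\mathcal S\setminus G$, let*

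$$\nu(U)=\max\Big\{\sum_C y_C:\ y\ge0,\ \sum_{C\ni s}y_C\le1\text{ for all }s\in U\Big\},$$

*where $C$ ranges over the components contained in $U$.*

The union of two overlapping components is a component. Hence $\mathcal S\setminus G$ splits into *blocks*: the maximal components and the remaining single states. The function $\nu$ is additive over blocks.

An *exit* of a block $B$ is a free state-action pair at a state of $B$ with some successor outside $B$. A block without exits is a *trap*. Every state has a free action, so a trap is a component and has $\nu\ge1$.

On its way to a trap, a controller can wait in every block it crosses. It chooses the exits, but it must allow for their worst outcomes.

**Definition 4 (Clock Capacity).** *A selection $e$ chooses an exit $e(B)$ for each block that is not a trap. Its graph $\Gamma_e$ has an arc $B\to B'$ whenever $e(B)$ has a successor in $B'$. Let $B_0$ be the block of $s_0$. The clock capacity is*

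$$\kappa=\max_e\ \min\Big\{\sum_{i=0}^j\nu(B_i):\ B_0,\dots,B_j\text{ is a path in }\Gamma_e\text{ ending in a trap}\Big\},$$

*where $\min\emptyset=\infty$.*

A finite $\kappa$ is a rational number in $[1,n]$. If every state outside $G$ has a unique free action, then every component is a trap containing no smaller component, so $\kappa\in\{1,\infty\}$. Other values require ties, which sparse rewards and symmetries readily produce.

We first settle the baseline case. Part (a) below expresses in our terms an existence question already resolved by Savas et al. (2021). **All proofs appear in the Complementary Proofs section.**

**Theorem 1 (Unlimited Memory).**

*(a) An optimal policy exists if and only if $\kappa=\infty$. In that case some stationary policy has zero loss and finite delay.*

*(b) If $\kappa<\infty$, the largest probability $q$ of reaching $G$ by free actions alone is less than 1, and*
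$$D_\infty(\epsilon)=(1-q)\log_{1/\gamma}(1/\epsilon)+O(1)\quad\text{as }\epsilon\to0.$$

Our main result uses the constants

$$\theta=(p/2)^n,\qquad M=n(|\mathcal A|/p)^n,\qquad c_1=\frac{\min(1,\delta)\gamma^n\theta^3}{4},\qquad c_2=\frac{9nM^2}{1-\gamma}.$$

**Theorem 2 (Memory–Delay Law).** *Suppose $\kappa<\infty$, and let $b=\kappa(n+2)+n$.*

*(a) For $k\ge1$ and $D\ge k$, every $k$-state controller with delay at most $D$ has loss at least $(c_1k/D)^{\kappa k}$.*

*(b) For $k\ge n+2$ and $D\ge c_2k$, some $k$-state controller has delay at most $D$ and loss at most $H(c_2k/D)^{\kappa k-b}$.*

*(c) For $k\ge2$ and $D\ge c_2k$, some $k$-state controller has delay at most $D$ and loss at most $H(c_2k/D)^k$.*

**Corollary 1 (Delay Exponents and Least Memory).** *Suppose $\kappa<\infty$.*

*(a) For each fixed $k$ there is a rational $\alpha_k\ge1/(\kappa k)$ with $D_k(\epsilon)=\Theta(\epsilon^{-\alpha_k})$ as $\epsilon\to0$. For $k\ge2$,*
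$$\max(k,\ \kappa k-b)\le1/\alpha_k\le\kappa k.$$
*In particular, $\alpha_k=1/k$ for all $k\ge2$ if free actions are unique.*

*(b) Let $\ell=\ln(1/\epsilon)\to\infty$. If $D/\ell\to\infty$ and $\ln D=o(\ell)$, then*
$$K(\epsilon,D)=(1+o(1))\,\frac{\ell}{\kappa\ln(D/\ell)}.$$

The term $b=O(n^2)$ accounts for rounding and for the memory spent on moving between components. We show at the end of the proofs that its worst-case order cannot be improved.

## Building Clock Controllers

Algorithm 1 computes $\kappa$ and a maximizing selection from the packing numbers. It uses the conventions $\max\emptyset=0$ and $\min\emptyset=\infty$.

> **Algorithm 1: Capacity**
>
> 1. Mark all blocks unsettled.
> 2. For each unsettled block $B$, compute
> $$t(B)=\nu(B)+\max_{\text{exits }x\text{ of }B}\ \min\{\lambda(B'):B'\text{ is settled and contains a successor of }x\}.$$
> 3. If some $t(B)$ is finite, settle a block $B$ minimizing it. Set $\lambda(B)=t(B)$, let $e(B)$ be a maximizing exit if $B$ has exits, and return to line 2.
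> 4. For each remaining block, set $\lambda(B)=\infty$ and let $e(B)$ be an exit with no successor in a settled block.
> 5. Return $\lambda(B_0)$ and $e$.

For each block $B$, fix a basic optimal packing. It gives positive weights $y_1,\dots,y_j$ to components $C_1,\dots,C_j$, where $j\le|B|$. Put $k'=k-n-2$. The controller of Theorem 2(b) runs the following program until it reaches $G$.

> **Algorithm 2: Clock controller with parameter $\eta$**
>
> 1. Let $B$ be the current block.
> 2. For $i=1,\dots,j$:
>    - *Travel $i$:* wander in $B$ until the state lies in $C_i$.
>    - Perform $\lfloor y_ik'\rfloor$ *stages*. In each, wander in $C_i$ and end the stage with probability $\eta$ after every step.
> 3. *Leave:* if $B$ is not a trap, wander to the state of $e(B)$, take that exit, and return to line 1.
> 4. *Finish:* if $B$ is a trap, choose uniformly among all available actions from now on.

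**Why $k$ labels suffice.** The travel, leave, and finish instructions use $n+2$ labels. A block may have many more than $k'$ stages, but the packing constraint puts each state in at most $k'$ of them. At state $s$, we encode a stage by its rank among the stages whose component contains $s$. The pair $(s,m)$ then identifies the current instruction. After seeing $s'$, the controller skips any travel that is already complete and writes the label of its next instruction at $s'$.

Finding good packings is the only hard step of this construction. Because Theorem 2(a) covers all controllers, the hardness extends to any method of finding small ones.

**Theorem 3 (Complexity).** *Consider instances given explicitly in normal form, with rational data.*

*(a) If every free action has a single successor, then $\kappa$ and the packings used by Algorithm 2 are computable in polynomial time.*

*(b) In general, $\kappa$ is NP-hard to approximate within any constant factor. So is $K(\epsilon,D)$, with $\epsilon$ and $D$ given in binary. Both statements hold with one constraint and any fixed rational $\gamma\in(0,1)$.*

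## Comparison with Stationary Policies

By Corollary 1, one bit of memory always achieves delay $O(\epsilon^{-1/2})$. For stationary policies, no exponent works on all instances.

**Theorem 4 (Stationary Policies).**

*(a) For every $n\ge2$ there are two instances with unique free actions and $\kappa=1$ such that:*
- *in the first, SPC VI returns a policy with delay $\Theta(\epsilon^{-n})$, although $\alpha_1=1$;*
- *in the second, $\alpha_1=n-1$, although $\alpha_2=1/2$.*

*(b) If free actions outside $G$ are unique and $\kappa<\infty$, then $\alpha_1$ is a positive integer. Given $V^*$ and a small $\epsilon$, solving one stochastic shortest-path problem on $\mathcal S$ yields a stationary $\epsilon$-optimal policy with delay $O(D_1(\epsilon))$.*

*(c) If ties are allowed, computing $\alpha_1$ is NP-hard, even with deterministic actions and one constraint.*

## Conclusion

When an SPC MDP has no optimal policy, near-optimality forces delay. With unlimited memory this delay is logarithmic in $1/\epsilon$. With $k$ memory states it is a power of $1/\epsilon$ whose exponent is asymptotic to $1/(\kappa k)$. The constant $\kappa$ depends only on which actions are optimal and where they can lead. Our constants $c_1$ and $c_2$ are crude, and determining sharp ones is a natural next step.

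## Complementary Proofs

We use two elementary facts.

**Hitting bound.** Consider a chain with at most $n$ non-target states and positive transition probabilities at least $p/|\mathcal A|$. If the target is reachable from every state, it is hit within any $n$ steps with probability at least $(p/|\mathcal A|)^n$. Its expected hitting time is therefore at most $M$.

**Exit bound.** For any selection $e$, repeatedly taking the selected exit of the current block reaches a trap or $G$ after at most $M$ exits on average. By the hitting bound, we need only check reachability. If it failed, $\Gamma_e$ would have a bottom strongly connected class of non-trap blocks whose selected exits stay inside their union. This class has at least two blocks, since an exit can leave its block. Its union is then a component, contradicting the definition of blocks.

### Confining the run

For a union of blocks $U$, let $\mathcal E_U$ be the event that $\sigma<\infty$ and $s_0,\dots,s_\sigma\in U$. On this event $\sigma<\tau$.

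**Lemma 1.** *Algorithm 1 returns $\kappa$ and a maximizing selection. If $\kappa<\infty$, then for every valid policy there is a union of blocks $U$ with $\nu(U)\le\kappa$ and $\Pr(\mathcal E_U)\ge\theta$.*

*Proof.* Blocks are settled in nondecreasing order of $\lambda$. Indeed, by induction, settling $B$ can change an inner minimum only from $\infty$ to $\lambda(B)$. All remaining values of $t$ thus stay at least $\lambda(B)$.

Every arc $B\to B'$ of the returned graph $\Gamma_e$ satisfies $\lambda(B)\le\nu(B)+\lambda(B')$. If $B$ is never settled, neither is $B'$. If $B$ is settled after $B'$, the inequality follows from line 2. In the remaining case $\lambda(B')\ge\lambda(B)$. Traps have $\lambda=\nu$, so every path from $B_0$ to a trap has weight at least $\lambda(B_0)$.

Conversely, every exit $x$ of a settled block $B$ has a successor $w(x)$ in a block $B'$ settled earlier, with

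$$\nu(B)+\lambda(B')\le\lambda(B).\tag{2}$$

If $\lambda(B_0)<\infty$, following these successors under any selection gives a path to a trap of weight at most $\lambda(B_0)$. Hence $\kappa=\lambda(B_0)$ and $e$ is maximizing.

Now let $\kappa<\infty$ and fix a valid policy. Consider the event that every exit $x$ taken before time $\sigma$ leads to $w(x)$. While this holds, each exit moves to a block settled earlier, so fewer than $n$ exits are taken. Each has the required outcome with conditional probability at least $p$. The event therefore has probability at least $p^n$.

On this event, free actions never bring the run to $G$, so validity gives $\sigma<\infty$ almost surely. By (2), the blocks visited through time $\sigma$ have total weight at most $\kappa$. Their union takes at most $2^n$ values, and one of them is the required $U$. ∎

### Proof of Theorem 1

(a) If $\kappa=\infty$, no trap is reachable from $B_0$ under a maximizing selection. Always executing *leave* is a stationary policy using only free actions, and the two bounds above give it finite delay. If $\kappa<\infty$, Lemma 1 and (1) show that every valid policy has positive loss.

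(b) Some stationary policy with free actions attains $q$, so $q<1$ by (a). Any valid policy has $\beta=\Pr(\sigma<\tau)\ge1-q$. If its delay is $D$, then (1) and Jensen's inequality give

$$\text{loss}\ge\delta\beta\gamma^{D/\beta}\ge\delta(1-q)\gamma^{D/(1-q)}.$$

For the upper bound, follow the policy attaining $q$ for $N=\lceil\log_{1/\gamma}(H/\epsilon)\rceil$ steps, then *finish*. The loss is at most $H\gamma^N\le\epsilon$. In a finite chain, $\sum_t\Pr(t<\tau<\infty)$ converges. The delay is therefore at most $(1-q)N+O(1)+M$. ∎

### Two lemmas on controlled chains

Fix a $k$-state controller and a union of blocks $U\ni s_0$, and put $X=U\times\{1,\dots,k\}$. For $x,x'\in X$, let $P(x,x')$ be the probability of taking a free action at $x$ and moving to $x'$. Let $g(x)$ be the probability of a costly action at $x$, and let $\mu$ be the initial distribution. For $0<z<1$,

$$\Phi(z):=\mathbb E[z^\sigma;\mathcal E_U]=\sum_{t\ge0}z^t\mu P^tg=\mu(I-zP)^{-1}g.$$

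We use the directed matrix-tree theorem (Tutte 1948) in the following form. Given a substochastic matrix $Q$, add a root vertex. Give each arc $x\to x'$ with $x'\ne x$ the weight $zQ(x,x')$. Give the arc from $x$ to the root the weight $1-z\sum_{x'}Q(x,x')$. Then $\det(I-zQ)$ is the sum, over spanning trees directed toward the root, of the products of their arc weights.

The arcs to the root have positive weight, and the weights leaving each vertex sum to at most 1. Hence

$$0<\det(I-zQ)\le1.\tag{3}$$

**Lemma 2 (Packing Bound).** *For $0<z<1$,*
$$\det(I-zP)\ge(zp)^{nk}(1-z)^{\nu(U)k}.$$

*Proof.* Independently for each $(s,m)\in X$, sample an action $a$ and, for every successor $s'$, a next label $m'(s')$, using the controller's distributions. Define a row of a random matrix $Q$ as follows. If $a$ is costly, the row is zero. Otherwise it has entry $\mathcal T(s,a,s')$ at $(s',m'(s'))$ for each successor $s'\in U$, and zeros elsewhere.

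The rows are independent and $\mathbb EQ=P$. Since the determinant is multilinear in the rows,

$$\det(I-zP)=\mathbb E\det(I-zQ).$$

It suffices to prove the bound for each outcome $Q$.

All positive entries of $Q$ are at least $p$. Call a vertex *leaky* if its row sum is below 1; that sum is then at most $1-p$. Let $X_1,\dots,X_r$ be the bottom strongly connected classes of the graph of $Q$ that contain no leaky vertex.

At each vertex of $X_i$, the sampled action is free and all its outcomes remain in $X_i$. The projection of $X_i$ to $U$ is therefore a component. The classes are disjoint, so each state lies in at most $k$ projections. Giving every projection weight $1/k$, with multiplicity, yields a feasible packing. Thus $r\le\nu(U)k$.

Choose one representative in each $X_i$. Every vertex can reach a representative or a leaky vertex. Join these vertices directly to the root, and direct every other vertex along a shortest path toward them. This gives a spanning tree. The representatives' arcs have weight $1-z$, and all other arcs have weight at least $zp$. This tree alone contributes at least $(zp)^{nk}(1-z)^r$. ∎

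**Lemma 3 (Changing the Discount).** *For $0<z<1$,*
$$\Phi(\gamma)\ge\gamma^{nk}\det(I-zP)\,\Phi(z).$$
*If every simple path in the graph of $P$ that starts in the support of $\mu$ has at most $\Lambda$ vertices, then also $\Phi(\gamma)\ge\gamma^{nk}(1-z)^\Lambda\Phi(z)$.*

*Proof.* For a simple path $w=(x_0,\dots,x_j)$ with $j\ge0$, put

$$W(w)=\mu(x_0)P(x_0,x_1)\cdots P(x_{j-1},x_j)g(x_j).$$

Keeping only simple paths in the series for $\Phi(\gamma)$ gives $\Phi(\gamma)\ge\gamma^{nk}\sum_wW(w)$.

Let $P_{-w}$ be $P$ with the vertices of $w$ deleted. Cramer's rule, with each cofactor expanded along paths (Mason 1956), gives

$$\Phi(z)=\sum_w z^{|w|-1}W(w)\,\frac{\det(I-zP_{-w})}{\det(I-zP)},$$

where $|w|$ counts vertices. The numerators are at most 1 by (3), which proves the first claim.

For the second, delete the vertices of $w$ one at a time. The ratio of determinants becomes a product of $|w|$ diagonal entries of matrices $(I-zQ)^{-1}$ with $Q$ substochastic. Each such entry is at most $1/(1-z)$. ∎

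### Proof of Theorem 2

**(a)** Take $U$ from Lemma 1 and set $z=1-\theta k/(2D)\ge1/2$. We have $\mathbb E[\sigma\mid\mathcal E_U]\le D/\theta$. Jensen's inequality and the bound $1-x\ge4^{-x}$ on $[0,1/2]$ give

$$\Phi(z)\ge\theta z^{D/\theta}\ge\theta\,2^{-k}.$$

By (1) and Lemmas 2 and 3,

$$\text{loss}\ge\delta\,\Phi(\gamma)\ge\delta\theta\Big(\frac{\gamma^n\theta}{2}\Big)^k\Big(\frac{\theta k}{2D}\Big)^{\kappa k}\ge\Big(\frac{c_1k}{D}\Big)^{\kappa k}.$$

The last step uses $\kappa k\ge k\ge1$.

**(b)** Run Algorithm 2 with $\eta=9nM^2k/D$, so that $\eta/(1-\gamma)=c_2k/D\le1$.

*Delay.* By the exit bound, line 1 is executed at most $M+1\le2M$ times on average. Conditionally on the past, each execution is followed by:

- at most $n$ travels, each of mean length at most $M$;
- at most $nk$ stages, each of mean length $1/\eta$;
- at most one *leave*, of mean length at most $2M$.

Finishing takes at most $M$ steps on average. The delay is thus at most

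$$2M\big((n+2)M+nk/\eta\big)+M\le9nM^2k/\eta=D.$$

*Loss.* Costly actions occur only during *finish*. Before that, the run has followed a walk in $\Gamma_e$ from $B_0$ to a trap and completed all stages of every block on it. The walk contains a simple path from $B_0$ to the trap. That path has weight at least $\kappa$, and its blocks contain at most $n$ states in total.

A block $B$ has at least $\nu(B)k'-|B|$ stages. Hence at least $\kappa k'-n=\kappa k-b$ stages precede any costly action. The stage lengths can be sampled in advance as independent geometric variables $T_1,T_2,\dots$, with

$$\mathbb E\gamma^{T_i}=\frac{\gamma\eta}{1-\gamma+\gamma\eta}\le\frac{\eta}{1-\gamma}.$$

For $J=\max(0,\lceil\kappa k-b\rceil)$ we have $\sigma\ge T_1+\dots+T_J$. The claim follows from (1).

**(c)** Use the same $\eta$. Let $\operatorname{dist}(s)\le n$ be the graph distance from $s$ to $G$ using all actions. For each $s\notin G$, fix a *descent action*, one with a successor of smaller distance. In each trap $B$, fix a state $v_B$ of least distance.

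Inside traps, the labels denote stages $1,\dots,k$. Outside traps only two labels are used, *leave* and *descend*. The controller acts as follows until it reaches $G$.

- Initially it executes *leave* repeatedly until it is in a trap, where it starts stage 1.
- In stages $1,\dots,k-1$ it wanders in the trap and advances with probability $\eta$ after each step.
- In stage $k$ it wanders, except that at $v_B$ it takes the descent action with probability $\eta$.
- After any descent action, it starts stage 1 if the new state is in a trap. Otherwise it sets the label *descend* and takes the descent action there.

Each descent action reduces the distance with conditional probability at least $p$. The next one is taken at a state no farther from $G$ than the previous outcome, by the choice of $v_B$. Thus $n$ consecutive successes reach $G$, and at most $np^{-n}\le M$ descent actions are taken on average.

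The initial phase takes at most $2M^2$ steps on average. Each descent action, together with the waiting before it, takes at most $(k-1)/\eta+(M+1)/\eta$ steps on average. The delay is at most $2M^2+M(k+M)/\eta\le D$.

No costly action precedes the first descent action. That action follows $k-1$ complete stages and then at least $N$ steps, where $N$ counts the failed trials at $v_B$. These $k$ random quantities are independent, and $\mathbb E\gamma^N\le\eta/(1-\gamma)$. Hence $\mathbb E\gamma^\sigma\le(\eta/(1-\gamma))^k$, and (1) applies. ∎

### Proof of Corollary 1

(a) Choosing a uniformly random action with a small probability, and a free action otherwise, shows that $1\le D_k(\epsilon)<\infty$.

Once we fix which controller probabilities vanish, validity is determined. The loss and delay of a valid controller are then rational functions of the remaining probabilities. By the Tarski–Seidenberg theorem, $D_k$ is semialgebraic. A positive semialgebraic function is asymptotic at $0^+$ to a constant times a rational power (Bochnak, Coste, and Roy 1998). This gives $\alpha_k$.

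The inequalities follow from Theorem 2. For $k<n+2$, the bound $1/\alpha_k\ge\kappa k-b$ is trivial because its right side is negative.

(b) Put $k_0=\ell/(\kappa\ln(D/\ell))$, so that $k_0\to\infty$. Fix $a>0$ and let $k=\lfloor ak_0\rfloor$. Then $\ln(D/k)\sim\ln(D/\ell)\to\infty$. The bounds in Theorem 2(a) and (b) both apply, and both equal $\exp(-(a+o(1))\ell)$. So $k$ labels eventually suffice if $a>1$ and eventually fail if $a<1$. ∎

### Proof of Theorem 3

(a) Linear programming gives $V^*$, and the blocks are the strongly connected components of the graph of free actions outside $G$. Every component contains a simple cycle, possibly a loop, and the vertex set of such a cycle is a component. So $\nu(B)$ is a fractional cycle packing number.

The dual program asks for nonnegative vertex weights of least total under which every cycle has weight at least 1. A shortest-cycle computation separates its constraints. The ellipsoid method therefore gives a basic optimal packing in polynomial time (Grötschel, Lovász, and Schrijver 1988). Algorithm 1 does the rest.

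(b) A *transversal* of a hypergraph is a vertex set meeting every edge. We use the following consequence of the main theorem of Guruswami and Lee (2018). For each fixed integer $\rho\ge2$, it is NP-hard to distinguish these cases:

- **Yes:** the vertices can be partitioned into $\rho$ transversals.
- **No:** every transversal contains at least half of the vertices.

We may delete isolated vertices. Create a state for each vertex, hub states $h_1,\dots,h_\rho$, and a state $(E,i)$ for each edge $E$ and each $i\le\rho$. Start at $h_1$. The following actions have reward 0:

- from $h_i$, move to $(E,i)$ for a uniformly random edge $E$;
- from $(E,i)$, move to any chosen vertex of $E$;
- from a vertex, move to any chosen hub.

Every such state also has a *quit* action with reward $-1$. It leads to an absorbing zero-reward goal, which must be reached. Then $V^*=0$ and only quitting is costly. The non-goal states form one trap, so $\kappa$ is their packing number.

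Every component contains some hub $h_i$, hence all states $(E,i)$, hence a transversal. In the No case, summing the packing constraints over the vertices gives $\kappa\le2$. In the Yes case, $h_i$, the states $(E,i)$, and the $i$-th transversal form a component. These $\rho$ components are disjoint, so $\kappa\ge\rho$. Since $\rho$ is arbitrary, the first claim follows.

For the second, let

$$Z=\lceil\max(1/c_1,\ c_2,\ H,\ 7\rho n)\rceil,\qquad D=Z^4,\qquad\epsilon=D^{-\rho n}.$$

These numbers have polynomially many bits. For $n+2\le k\le Z$ we have $c_2k/D\le D^{-1/2}$. Theorem 2(b) then gives loss at most $\epsilon$ whenever $\kappa(k-n-2)-n\ge2\rho n+1$. Thus $K(\epsilon,D)\le7\rho n$ always, and $K(\epsilon,D)\le7n$ in the Yes case.

In the No case, for $k<\rho n/4$, Theorem 2(a) gives loss at least $D^{-2\kappa k}\ge D^{-4k}>\epsilon$. Hence $K(\epsilon,D)\ge\rho n/4$. The two cases differ by a factor of at least $\rho/28$. ∎

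### Proof of Theorem 4

**(a)** The corridor has states $x_1,\dots,x_d$ and an absorbing zero-reward goal $x_{d+1}$. At $x_i$, the action *back* goes to $x_1$ with reward 0, and *forward* goes to $x_{i+1}$ with reward $-1$. Here $V^*=0$, only *back* is free, and $\kappa=1$.

Let a stationary policy go forward with probability $u_i$ at $x_i$. An attempt from $x_1$ lasts between 1 and $d$ steps and succeeds with probability $\prod_iu_i$. The delay from $x_1$ thus lies between $1/\prod_iu_i$ and $d/\prod_iu_i$.

For the first instance, take $d=n$ and $s_0=x_1$. SPC VI uses $\omega=\epsilon(1-\gamma)^2$. The best $\omega$-policy has values in $[-\omega/(1-\gamma),0]$, so for small $\epsilon$ it prefers *back* everywhere. Then all $u_i=\omega$, and the delay is $\Theta(\epsilon^{-n})$.

Taking instead $u_1=\omega$ and all other $u_i=1$ gives delay $1/\omega+n-1$ and loss at most $H\omega/(1-\gamma)=\epsilon$. Together with Corollary 1, this shows $\alpha_1=1$.

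For the second instance, take $d=n-1$. Add an initial state whose only action has reward 0 and leads to a uniformly random $x_i$. The loss is at least $\gamma u_i/d$ for every $i$, so $\epsilon$-optimality forces all $u_i\le d\epsilon/\gamma$. The delay is therefore $\Omega(\epsilon^{-d})$, and the $\omega$-policy attains this order. Corollary 1 gives $\alpha_2=1/2$.

**(b)** Let $f(s)$ be the free action at $s$, and let $Y$ be the set of states outside $G$ reachable from $s_0$ under $f$. For $0<u<1$, let $\Psi(u)$ be the least delay of a stationary policy that deviates from $f$ with probability at most $u$ at each state of $Y$.

Finding $\Psi(u)$ is a unit-cost stochastic shortest-path problem. Its actions at $s\in Y$ are the mixtures $(1-u)f(s)+ua$ over all available $a$, and its other actions are unchanged. Such a problem has an optimal deterministic stationary policy (Bertsekas and Tsitsiklis 1991).

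Each of these finitely many policies is either invalid for all $u\in(0,1)$ or has a delay that is a rational function of $u$. Hence $\Psi(u)=\Theta(u^{-j})$ as $u\to0$, for some integer $j$.

Until time $\sigma$, the run stays in $Y\cup G$. Each policy above thus has $\Pr(\sigma=t)\le u$ for all $t$, and loss at most $Hu/(1-\gamma)$.

Conversely, let a stationary policy deviate with probabilities $u_0,\dots,u_i$ along a simple $f$-path from $s_0$ to a state of $Y$. Then

$$\Pr(\sigma<n)\ge p^n\Big(1-\prod_{l\le i}(1-u_l)\Big)\ge p^nu_i.$$

By (1), loss at most $\epsilon$ forces $u_i\le\epsilon/(\delta\gamma^np^n)$. For small $\epsilon$, therefore,

$$\Psi\Big(\frac{\epsilon}{\delta\gamma^np^n}\Big)\le D_1(\epsilon)\le\Psi\Big(\frac{(1-\gamma)\epsilon}{H}\Big).$$

Both sides are $\Theta(\epsilon^{-j})$. So $\alpha_1=j$, which is positive by Corollary 1, and $u=(1-\gamma)\epsilon/H$ gives the required policy.

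**(c)** First suppose that $G$ can be entered only by a costly action. For $U=\mathcal S\setminus G$, every valid controller then has $\Pr(\mathcal E_U)=1$. If its delay is $D$ and $z=1-1/(2D)$, Jensen's inequality gives $\Phi(z)\ge z^D\ge1/2$. With $\Lambda$ as in Lemma 3,

$$\text{loss}\ge\tfrac12\,\delta\gamma^{nk}(2D)^{-\Lambda}.\tag{4}$$

Now take a directed graph with a start vertex. Allow waiting at any vertex and moving along any arc with reward 0, and quitting to the goal with reward $-1$. Let $\Lambda$ be the largest number of vertices on a simple path from the start. By (4), $1/\alpha_1\le\Lambda$.

Conversely, follow a longest path. At each vertex, advance with probability $\eta$ and otherwise wait, where advancing from the last vertex means quitting. The delay is $\Lambda/\eta$ and the loss is $O(\eta^\Lambda)$. Thus $\alpha_1=1/\Lambda$, and computing it decides whether a Hamiltonian path begins at the start vertex. ∎

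**The order of $b$.** Take a hub $s_0$ with $n-1$ leaves. Moving between the hub and a leaf is free, as is waiting at a leaf, and quitting costs 1. Every component contains a leaf and every leaf is a component, so $\kappa=n-1$.

A simple path in the graph of $P$ visits the hub at most $k$ times, and has at most $k$ leaf vertices after each visit. By (4), $1/\alpha_k\le k(k+1)$. For even $n\ge4$ and $k=(n-2)/2$, this gives $\kappa k-1/\alpha_k\ge(n-2)^2/4$.
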